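# Decimating Ferromagnetic Boltzmann Machines to Trees within an Optimal Logarithmic Energy Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact decimation of a Boltzmann machine fails in general at nodes with four neighbours. We show that machines with nonnegative weights and biases can always be decimated approximately. For every such machine with $k$ visible nodes there is a Boltzmann tree with fewer than $k$ hidden nodes that reproduces the effective energy of every visible pattern, measured from the most probable pattern, within a factor $O(\log k)$. The factor does not depend on the number of hidden nodes, their connections, or the temperature. Its order is optimal for ferromagnetic trees. The same factor can be attained by a machine without hidden nodes, but this fails if one negative weight or three-valued nodes are allowed. The proof combines an inequality for four copies of the partition sum with a theorem on set functions. The latter also shows that the cuts of any graph with $k$ nodes are approximated by a single tree within $O(\log k)$. The results concern existence; no efficient construction is claimed.

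## 1 Introduction

Boltzmann machines (Ackley, Hinton, and Sejnowski 1985) owe their expressive power to hidden nodes. Summing over a hidden node leaves an interaction between its neighbours. If this interaction is pairwise, the node can be replaced by edges. This operation, called decimation, makes inference and the gradient for learning efficiently computable in Boltzmann trees (Saul and Jordan 1994). Rüger (1997) determined how far it reaches: a node with three neighbours can always be decimated, and a node with four in general cannot. He proposed the resulting decimatable machines as a class that is tractable and still sufficiently interesting.

This raises the question of how much is lost by the restriction. One could decimate each node approximately, but the errors might accumulate over an unbounded number of steps. Moreover, a large hidden network near a critical point may react strongly to a small change in its weights. It is therefore not clear that the loss can be bounded well in terms of the visible nodes alone.

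We answer the question for ferromagnetic machines, measuring the loss as a factor in the effective energy. With $k$ visible nodes, replacing the whole machine by a ferromagnetic tree costs a factor $\Theta(\log k)$ in the worst case.

The closest earlier work concerns zero temperature, where the effective energy is a minimum cut. Moitra (2009) removed all nonterminal nodes of a graph while preserving the minimum cuts between $k$ terminals within $O(\log k/\log\log k)$. Räcke (2002) approximated all cuts of a graph by one tree within a polylogarithmic factor. For graphs with $k$ nodes, the best bound known to us is $O(\log k\log\log k)$ for a single tree (Räcke and Shah 2014), while $O(\log k)$ was known for mixtures of trees (Räcke 2008). These arguments work with the edges of a cut. At positive temperature the entropy of the cuts can cancel almost all of their energy, so the arguments do not apply directly. Work on sparsifying ferromagnets at positive temperature (Feng, Guo, and Zhang 2026) aims at reducing the number of edges.

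Section 2 states the main result. Section 3 shows that the effective energy of a ferromagnet obeys an inequality known from minimum cuts. In Section 4 we prove that this inequality, together with symmetry and subadditivity, suffices for a tree approximation within $O(\log k)$. In particular, this removes the factor $\log\log k$ from the bound for graphs. Section 5 turns the tree into a Boltzmann machine, and Section 6 gives the lower bounds.

## 2 The Boltzmann Machine

A Boltzmann machine has a finite set of nodes with activations $s_a\in\{-1,1\}$, among them a bias node $0$ with $s_0=1$. Its edges $(a,b)\in E$ carry effective weights $v_{ab}=w_{ab}/T$, where $T>0$ is the temperature. The machine is *ferromagnetic* if all weights, including the bias weights, are nonnegative. It is a *Boltzmann tree* if its graph has no cycle. A Boltzmann tree is decimatable after any clamping, since some remaining node always has at most one neighbour besides the bias node.

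Let $V$ consist of the input nodes, the output nodes, and the bias node. We call these nodes *visible* and all others *hidden*. Throughout, $k:=|V|\ge2$ and $\Lambda:=\lceil\log_2k\rceil$. For $A\subseteq V$, clamp $-1$ to $A$ and $+1$ to $V\setminus A$, and let

$$Z(A):=\sum_{\text{hidden activations}}\exp\Big(\sum_{(a,b)\in E}v_{ab}s_as_b\Big).$$

Reversing all activations gives $Z(A)=Z(V\setminus A)$, so it does no harm to allow $0\in A$. For $0\notin A$, the probability of the visible pattern $A$ is proportional to $Z(A)$. The visible distribution is thus determined by the *effective energy*

$$f(A):=\log\frac{Z(\emptyset)}{Z(A)}. \tag{1}$$

Exact decimation preserves $f$. We preserve it up to a factor.

**Theorem 2.1 (approximate decimation).** *Let $f$ be the effective energy of a ferromagnetic Boltzmann machine with $k$ visible nodes and any number of hidden nodes. Put $\kappa:=10400\,\Lambda$. With the same visible nodes there are*

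*(i) a ferromagnetic Boltzmann tree with at most $k-1$ hidden nodes, and*

*(ii) a ferromagnetic Boltzmann machine without hidden nodes,*

*each of which has an effective energy $f'$ with*

$$f(A)\le f'(A)\le\kappa f(A)\qquad\text{for all }A\subseteq V. \tag{2}$$

□

In other words, the new energy lies between the old one and the old one cooled by the factor $\kappa$. The bound covers extremely improbable patterns as well as extremely weak interactions. It does not say that the two distributions are close in total variation. We have not tried to optimise the constant.

## 3 The Partition Sum

For a set function $f$ and disjoint $X,Y\subseteq V$, write

$$M(X,Y):=f(X)+f(Y)-f(X\cup Y).$$

If $f$ is the cut function of a graph on $V$, this is twice the capacity between $X$ and $Y$.

**Definition 3.1 (monogamous functions).** A function $f$ on the subsets of $V$ is *monogamous* if $f(\emptyset)=0$, $f(A)=f(V\setminus A)$ for all $A$, and

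$$M(X,Y)\ge0,\qquad M(X,Y\cup Y')\ge M(X,Y)+M(X,Y') \tag{3}$$

for all pairwise disjoint $X,Y,Y'$. □

The name is taken from Hayden, Headrick, and Maloney (2013), who proved the second inequality for areas of minimal surfaces. The first inequality is subadditivity. It implies $f\ge0$, because $M(A,V\setminus A)=2f(A)$.

We obtain (3) from the two-copy method of Ginibre (1970) and the four-copy method of Ellis and Monroe (1975), clamping a different pattern in each copy. Both methods rest on the following observation.

**Lemma 3.2 (comparison of moments).** *Let $(\xi_a)$ and $(\zeta_a)$ be two families of independent bounded random vectors in $\mathbb R^m$, indexed by the nodes. Suppose that $|\langle\mu(\xi_a)\rangle|\le\langle\mu(\zeta_a)\rangle$ for every node $a$ and every product $\mu$ of powers of the coordinates, where $\langle\cdot\rangle$ denotes expectation. If all $v_{ab}\ge0$, then*

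$$\Big\langle\exp\sum v_{ab}\,\xi_a\cdot\xi_b\Big\rangle\le\Big\langle\exp\sum v_{ab}\,\zeta_a\cdot\zeta_b\Big\rangle.\qquad\square$$

*Proof.* Expand the exponential and the scalar products. By independence, each term is a nonnegative coefficient times a product of moments, one for each node. Compare the terms. ■

**Theorem 3.3 (monogamy of the effective energy).** *The effective energy of every ferromagnetic Boltzmann machine is monogamous.* □

*Proof.* Only (3) remains to be shown. Take $m$ copies of the machine, each clamped in its own way, and let $\sigma_a\in\{-1,1\}^m$ collect the activations of node $a$. Up to a factor that does not depend on the clamping, the product of the $m$ partition sums is $\langle\exp\sum v_{ab}\,\sigma_a\cdot\sigma_b\rangle$. Here $\sigma_a$ is uniformly distributed at hidden nodes and constant at visible nodes. We may apply one orthogonal matrix to all the $\sigma_a$.

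For the first inequality, take $m=2$ and map $(x,y)$ to $(x+y,x-y)/\sqrt2$. A hidden vector becomes uniform on $\pm\sqrt2e_1,\pm\sqrt2e_2$, so all its moments are nonnegative. In the product $Z(\emptyset)Z(X\cup Y)$, the visible vectors are $\sqrt2e_2$ on $X\cup Y$ and $\sqrt2e_1$ elsewhere. The product $Z(X)Z(Y)$ differs only in the sign of the vectors on $X$. Lemma 3.2 gives $Z(X)Z(Y)\le Z(\emptyset)Z(X\cup Y)$, that is, $M(X,Y)\ge0$.

For the second inequality, let $V_1,\dots,V_4$ be the sets $V\setminus(X\cup Y\cup Y')$, $X$, $Y$, $Y'$. Consider

$$B=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad C=\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix}.$$

Both $B/2$ and $C/2$ are symmetric and orthogonal. In a first system of four copies, clamp $B_{jc}$ to $V_c$ in copy $j$, and put $\xi_a=B\sigma_a/2$. In a second system use $C$ in the same way, and put $\zeta_a=C\sigma_a/2$. For $a\in V_c$ we have $\xi_a=\zeta_a=2e_c$.

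The sixteen sign vectors are the columns of $\pm B$ and $\pm C$. Multiplying them out shows that, at a hidden node,

- $\xi_a$ is uniform on the eight vectors $\pm2e_c$ and the eight sign vectors whose coordinates have product $-1$;
- $\zeta_a$ is uniform on the eight vectors $\pm2e_c$ and the eight sign vectors whose coordinates have product $+1$.

If all four exponents in $\mu$ are even, the two moments are equal and positive. If all are odd, they are $-1/2$ and $1/2$. Otherwise both vanish. Lemma 3.2 gives

$$Z(\emptyset)\,Z(Y\cup Y')\,Z(X\cup Y')\,Z(X\cup Y)\le Z(V_1)\,Z(X)\,Z(Y)\,Z(Y').$$

Since $Z(V_1)=Z(X\cup Y\cup Y')$, taking logarithms yields the claim. ■

**Corollary 3.4 (zero temperature).** *In a graph with nonnegative capacities and a set $V$ of terminals, let $g(A)$ be the minimum capacity of a cut separating $A$ from $V\setminus A$. Then $g$ is monogamous.* □

*Proof.* Give an edge of capacity $c$ the effective weight $\lambda c/2$, and let $f_\lambda$ be the effective energy. If there are $m$ hidden nodes, each partition sum lies between its largest term and $2^m$ times that term. Hence

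$$|f_\lambda(A)-\lambda g(A)|\le m\log2. \tag{4}$$

Thus $f_\lambda/\lambda\to g$ as $\lambda\to\infty$. Definition 3.1 is preserved by positive multiples and by limits. ■

## 4 Approximation by Trees

From now on we need nothing about the original machine beyond Definition 3.1.

A *hierarchy* is a rooted tree of nonempty subsets of $V$. Its root is $V$, its leaves are the singletons, and each inner node is partitioned by its children, of which there are at least two. We write $P\prec S$ if $P$ is a child of $S$. The edge from $P$ to its parent is given the capacity $f(P)$.

For $A\subseteq V$, label the leaves in $A$ with $-1$ and the other leaves with $+1$. The *cut function* $g(A)$ of the hierarchy is the least total capacity of the edges with differently labelled ends, taken over all labellings of the inner nodes with $\pm1$.

**Theorem 4.1 (tree approximation).** *Every monogamous function $f$ has a hierarchy whose cut function satisfies $f\le g\le130\,\Lambda f$.* □

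We choose the hierarchy by minimising a cost. For an inner node $S$, let

$$d(S):=\sum_{P\prec S}f(P)-f(S)\ge0,\qquad r(S):=\lceil\log_2|S|\rceil.$$

Give each inner node an integer $n_S\ge0$ and a *toll* $x_S:=2^{-n_S}$. The cost is

$$\Psi:=\sum_{S\text{ inner}}\Big(x_Sf(S)+\big(n_S+2r(S)\big)\,d(S)\Big). \tag{5}$$

In a graph, the term $r(S)d(S)$ charges each edge according to the size of the smallest set containing both its ends. Costs of this kind are familiar from hierarchical clustering (Dasgupta 2016). The tolls serve to control the edges that leave a set.

**Lemma 4.2 (a cheapest hierarchy).** *There is a choice of hierarchy and tolls that minimises $\Psi$ and has the following properties:*

*(i) If $x_S<1$, then $d(S)\le x_Sf(S)$.*

*(ii) The tolls on any path from the root to a leaf sum to at most $2\Lambda$.* □

*Proof.* Suppose we delete an inner node $S\ne V$ and attach its children to its parent $R$. This adds $d(S)$ to $d(R)$ and changes $\Psi$ by

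$$-x_Sf(S)+\big(n_R+2r(R)-n_S-2r(S)\big)\,d(S). \tag{6}$$

In seeking the minimum we may therefore assume $d(S)>0$ for all inner $S\ne V$. We may also assume $n_V=0$, since $f(V)=0$. There are finitely many hierarchies, and for each of them the cost now tends to infinity with any of the remaining $n_S$. Hence a minimum exists. Choose a minimiser with the fewest nodes.

(i) Decreasing $n_S$ by one changes $\Psi$ by $x_Sf(S)-d(S)$, which must be nonnegative.

(ii) Let $S\prec R$ be inner nodes with $r(S)=r(R)$. If $n_S\ge n_R$, then (6) is not positive, contrary to our choice. So the nodes on a path that share a value of $r$ have distinct tolls, whose sum is less than $2$. On inner nodes, $r$ takes values in $\{1,\dots,\Lambda\}$. ■

Fix this minimiser and a set $A\ne\emptyset,V$. For each inner node $S$, let $S^-$ be the smaller and $S^+$ the larger of $S\cap A$ and $S\setminus A$, breaking ties arbitrarily. Put

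$$d^\pm(S):=\sum_{P\prec S}f(P\cap S^\pm)-f(S^\pm)\ge0.$$

**Lemma 4.3 (splitting).** *We have $d^-(S)+d^+(S)\le d(S)$ for every inner node $S$, and*

$$\sum_{S\text{ inner}}\Big(\tfrac12x_Sf(S^-)+d^-(S)\Big)\le8\Lambda f(A). \tag{7}$$

□

*Proof.* Write $M_S:=M(S\cap A,S\setminus A)$. Applying (3) in both arguments gives

$$M_S\ge\sum_{P,P'\prec S}M(P\cap A,P'\setminus A)\ge\sum_{P\prec S}M_P.$$

The first claim follows, because

$$\Delta_S:=d(S)-d^-(S)-d^+(S)=M_S-\sum_{P\prec S}M_P\ge0.$$

Since $M_P=0$ at leaves, $M_S$ is the sum of $\Delta_P$ over the inner nodes $P\subseteq S$. Lemma 4.2(ii) therefore gives

$$\sum_Sx_SM_S=\sum_P\Delta_P\sum_{S\supseteq P}x_S\le2\Lambda M_V=4\Lambda f(A). \tag{8}$$

Now build a competing hierarchy. Its root $V$ has toll $1$ and carries two copies of the old tree. In one copy every set is intersected with $A$, and in the other with $V\setminus A$. Give $S^+$ the toll $x_S$ and $S^-$ the toll $x_S/2$. Finally, delete all empty sets and all nodes with only one nonempty child. These nodes have $d=0$, so deleting them does not increase the cost.

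The new root costs $4\Lambda f(A)$. For nonempty sets we have $r(S^+)\le r(S)$ and $r(S^-)\le r(S)-1$. Hence the two copies of $S$ together cost at most

$$x_Sf(S^+)+\tfrac12x_Sf(S^-)+\big(n_S+2r(S)\big)d^+(S)+\big(n_S+2r(S)-1\big)d^-(S).$$

By the first claim, this exceeds the old cost of $S$ by at most

$$x_SM_S-\tfrac12x_Sf(S^-)-d^-(S).$$

The competitor cannot be cheaper than the minimiser. Summing over $S$ and using (8) proves (7). ■

*Proof of Theorem 4.1.* The cases $A=\emptyset,V$ are trivial. For a node $S$ and a label $\tau$, let $S[\tau]$ be the set of elements of $S$ whose label differs from $\tau$. Let $D_S(\tau)$ be the least cost of labelling the subtree at $S$, including the edge to its parent, when the parent has label $\tau$. For the root we imagine a parent edge of capacity $f(V)=0$. Then $D_V(\tau)=g(A)$ and $f(V[\tau])=f(A)$. At a leaf $D_S(\tau)=f(S[\tau])$, and at an inner node

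$$D_S(\tau)=\min\Big\{\sum_{P\prec S}D_P(\tau),\;f(S)+\sum_{P\prec S}D_P(-\tau)\Big\}. \tag{9}$$

For the lower bound we show $D_S(\tau)\ge f(S[\tau])$ by induction. By subadditivity, the first alternative in (9) is at least $f(S[\tau])$. The second is at least $f(V\setminus S)+f(S[-\tau])\ge f(V\setminus S[\tau])=f(S[\tau])$. Thus $g\ge f$.

For the upper bound put $\eta_S:=8x_Sf(S^-)+2d^-(S)$. We show by induction that

$$D_S(\tau)\le2f(S[\tau])+\sum_{P\subseteq S\text{ inner}}\eta_P. \tag{10}$$

This holds at leaves. For an inner node $S$, let $\Sigma$ be the sum of $\eta_P$ over the inner nodes strictly below it.

If $S[\tau]=S^-$, the first alternative in (9) is at most $2f(S^-)+2d^-(S)+\Sigma$, which suffices.

If $S[\tau]=S^+$, the two alternatives give

$$D_S(\tau)-2f(S^+)-\Sigma\le\min\big\{2d^+(S),\;4f(S^-)+2d^-(S)-f(S)\big\},$$

where we used $f(S^+)\ge f(S)-f(S^-)$ in the second entry. If $x_S=1$, the second entry is at most $\eta_S$. If $x_S\le1/2$, then $d^+(S)\le d(S)\le x_Sf(S)$ by Lemmas 4.2 and 4.3. We bound the minimum by the average of its entries with weights $1-2x_S$ and $2x_S$. This average is at most

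$$2x_Sf(S)+2x_S\big(4f(S^-)+2d^-(S)-f(S)\big)\le\eta_S.$$

This proves (10). At the root, (7) and (10) give $g(A)\le2f(A)+128\Lambda f(A)\le130\Lambda f(A)$. ■

Together with Corollary 3.4 we obtain the statement for graphs.

**Corollary 4.4 (cuts of a graph).** *For every graph with nonnegative capacities and $k$ terminals there is a single tree, with the terminals as leaves, that approximates the minimum cut of every bipartition of the terminals within the factor $130\lceil\log_2k\rceil$.* □

## 5 From Trees to Boltzmann Machines

The tree of Theorem 4.1 works at zero temperature. Its capacities cannot simply be used as weights, because weak weights in series multiply. We first thin out the tree and then choose weights that compensate for this effect.

If $f(A)=0$ for some $A\ne\emptyset,V$, then (3) gives $0\le M(X\cap A,X\setminus A)\le2f(A)=0$ for every $X$. Hence $f(X)=f(X\cap A)+f(X\setminus A)$. The restrictions of $f$ to $A$ and to $V\setminus A$ are then monogamous on these sets and can be treated separately, since the effective energies of disjoint machines add. We may thus assume that all capacities are positive.

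For an inner node $S$, write $L_S:=\sum_{P\prec S}f(P)$.

**Lemma 5.1 (thinning).** *There is a hierarchy with $f(S)\le L_S/4$ at every inner node $S\ne V$ whose cut function satisfies $f\le g\le520\,\Lambda f$.* □

*Proof.* Start from Theorem 4.1 and visit the inner nodes $S\ne V$ from the bottom up. If $f(S)>L_S/4$ with respect to the current children of $S$, delete $S$ and attach these children to its parent. Later steps do not change the children of a node that was kept.

The cut function does not decrease, since a deleted node can be given the label of its nearest surviving ancestor. Conversely, restrict an optimal old labelling to the surviving nodes. If the new edge above $P$ is cut, then the old labelling cuts either the edge above $P$ or the edge above a deleted node $S$ that had $P$ as a child when it was deleted. The children of such an $S$ had total capacity less than $4f(S)$. So the cut function grows by a factor of at most $4$. ■

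We use this hierarchy from now on. For each inner node $S\ne V$, let $\varphi_S:[-1,1]\to[-1,1]$ be an odd function with $\varphi_S(t)\ge t$ for $t\ge0$. Given $A$, put $m_{\{i\}}:=s_i$ at the leaves and compute in a forward pass

$$\delta_S:=\sum_{P\prec S}\frac{f(P)}{L_S}\,m_P,\qquad m_S:=\varphi_S(\delta_S)\quad(S\ne V). \tag{11}$$

**Lemma 5.2 (forward pass).** *For every such choice of the $\varphi_S$,*

$$g(A)\le G(A):=\sum_{S\text{ inner}}L_S\,(1-|\delta_S|)\le4g(A).\qquad\square$$

*Proof.* Label each inner node with $\tau_S=\operatorname{sign}\delta_S$, taking $+1$ at zero. If $P\prec S$ and $\tau_P\ne\tau_S$, then $\tau_Sm_P\le0$. The cut edges directly below $S$ therefore have capacity at most

$$\sum_{P\prec S}f(P)(1-\tau_Sm_P)=L_S(1-|\delta_S|).$$

Thus $g\le G$.

Now let $\tau$ be an optimal labelling, and put $\varepsilon_S:=1-\tau_S\delta_S\ge1-|\delta_S|$. At a leaf, $1-\tau_Pm_P=0$. At an inner node $P\ne V$ we have $1-\tau_Pm_P\le2\varepsilon_P$. Indeed, either $\tau_P\delta_P\ge0$ and then $\tau_Pm_P\ge\tau_P\delta_P$, or else $\varepsilon_P>1$.

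For $P\prec S$, the quantity $1-\tau_Sm_P$ equals $1-\tau_Pm_P$ on an uncut edge and is at most $2$ on a cut edge. Hence

$$\sum_SL_S\varepsilon_S\le2g(A)+2\sum_{P\ne V\text{ inner}}f(P)\varepsilon_P\le2g(A)+\tfrac12\sum_SL_S\varepsilon_S,$$

and $G\le4g$ follows. ■

It remains to arrange that (11) is the computation performed when a Boltzmann tree is decimated, as in the adjoint network of Rüger (1997). Together with Theorem 3.3, the next theorem proves Theorem 2.1.

**Theorem 5.3 (realisation).** *The conclusions of Theorem 2.1 hold for every monogamous function $f$.* □

*Proof.* (i) The leaves of the hierarchy are the visible nodes, and its at most $k-1$ inner nodes are hidden. Suppose a hidden node feels a field $y$ from below and is joined by a weight $v$ to a parent with activation $\sigma$. Decimating it gives

$$\sum_{s=\pm1}e^{ys+vs\sigma}=\exp\big(z_v(y)+\sigma u_v(y)\big),$$

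where

$$u_v(y)=\operatorname{artanh}(\tanh v\tanh y),\qquad z_v(y)=\tfrac12\log\big(4\cosh(y+v)\cosh(y-v)\big).$$

For $v>0$, the function $u_v$ is odd, increasing, and concave on $[0,\infty)$, since $u_v'(y)=\sinh2v/(\cosh2v+\cosh2y)$. For $v\ge0$, the function $z_v$ is even and convex, and $z_v'(y)=\sinh2y/(\cosh2y+\cosh2v)\le\min(1,y)$ for $y\ge0$.

Put $\ell_S:=\max(L_S,\sqrt{L_S})$, so that $\ell_S\min(1,\ell_S)=L_S$. For $P\prec S$ put $a_P:=f(P)\ell_S/L_S$. If $P$ is an inner node, then

$$a_P\le\ell_P/2. \tag{12}$$

Indeed, for $L_S\ge1$ we have $a_P=f(P)\le L_P/4$. For $L_S<1$ we have $a_P=f(P)/\sqrt{L_S}\le\sqrt{f(P)}\le\sqrt{L_P}/2$.

Define the weight $v_P$ of the edge above $P$ by

$$v_P:=a_P\ \text{ at a leaf},\qquad\tanh v_P:=\frac{\tanh a_P}{\tanh\ell_P}\ \text{ at an inner node}.$$

By (12) these weights are positive and finite. At the root put $a_V=v_V=0$.

For inner $P\ne V$, the function $\varphi_P(t):=u_{v_P}(\ell_Pt)/a_P$ is odd, increasing, and concave on $[0,1]$, with $\varphi_P(1)=1$. It is therefore admissible in (11). Decimate the tree from the bottom up. By induction, node $P$ sends the field $a_Pm_P$ to its parent, and node $S$ feels the total field $\ell_S\delta_S$. For $A=\emptyset$ all $\delta_S$ equal $1$. The effective energy of the tree is thus

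$$f'(A)=\sum_{S\text{ inner}}\big(z_{v_S}(\ell_S)-z_{v_S}(\ell_S|\delta_S|)\big).$$

We estimate one term and drop the index $S$. The bound on $z_v'$ shows that the term is at most $L(1-|\delta|)$. By convexity it is at least $(1-|\delta|)(z_v(\ell)-z_v(0))$. The choice of $v$ and (12) give

$$z_v(\ell)-z_v(0)=\tfrac12\log\Big(1+\frac{\sinh^2\ell}{\cosh^2v}\Big)=\log\frac{\cosh\ell}{\cosh a}\ge\frac\ell2\tanh\frac\ell2\ge\frac L5,$$

where the last step uses $\tanh(\ell/2)\ge\tanh(1/2)\min(1,\ell)$. Hence $G/5\le f'\le G$. Lemmas 5.1 and 5.2 give $f/5\le f'\le2080\,\Lambda f$. Applying the construction to $5f$ yields (2).

(ii) Take $\varphi_S(t)=t$. Then $\delta_S=\sum_i\pi_S(i)s_i$ for a probability vector $\pi_S$ that does not depend on $A$. The machine on $V$ with weights

$$v_{ij}:=2\sum_SL_S\,\pi_S(i)\,\pi_S(j)\ge0$$

has the effective energy $\sum_{i<j}v_{ij}(1-s_is_j)=\sum_SL_S(1-\delta_S^2)$. This lies between $G$ and $2G$, hence between $f$ and $4160\,\Lambda f$. ■

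**Remark 5.4 (inference).** Applying Theorem 5.3 to $f/\kappa$ and to $f$ gives two Boltzmann trees with energies $f/\kappa\le f_-\le f\le f_+\le\kappa f$. For every nonnegative function $W$ of the visible pattern,

$$\sum_AW(A)e^{-f_+(A)}\le\sum_AW(A)e^{-f(A)}\le\sum_AW(A)e^{-f_-(A)}.$$

If $W$ describes clamping or additional biases of either sign, decimation computes the outer sums in $O(k)$ operations. The function $W$ may also describe an arbitrary surrounding network, in which case only the part being replaced has to be ferromagnetic. As the factor $\kappa$ acts in the exponent, the two bounds can be far apart. □

## 6 Limits of Approximate Decimation

Logarithmic lower bounds for trees are familiar from routing, cf. (Räcke 2002). We show that star decimation does not improve the order. A machine that is decimatable without clamping has an elimination order with at most three neighbours at each step, so its treewidth is at most $3$.

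**Theorem 6.1 (optimality).** *Let $k=2^n$ be sufficiently large and let $m\ge1$. Let $f$ be the energy of the machine on $V=\{0,1\}^n$ with weight $m$ on each edge of the cube. Suppose a ferromagnetic machine with visible nodes $V$, at most $m$ hidden nodes, and treewidth at most $3$ satisfies $f\le f'\le Kf$. Then $K\ge(\log_2k)/160$. For $m\ge k$, the same bound holds for ferromagnetic Boltzmann trees with any number of hidden nodes.* □

*Proof.* We have $f=2m\,\partial$, where $\partial(A)$ counts the cube edges leaving $A$. Give the edges of the approximating machine the capacities $c_{ab}=2v_{ab}$, and let $g$ be its minimum cut function. By (4), $f/2\le g\le2Kf$.

For each of the $n$ coordinates, choose a minimum cut separating the two corresponding halves of the cube. These cuts assign a word in $\{0,1\}^n$ to every node, and each visible node receives its own word. With $\operatorname{dist}$ denoting the Hamming distance of the words,

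$$\sum c_{ab}\operatorname{dist}(a,b)\le n\cdot2K\cdot2m\cdot\frac k2=2Kmnk. \tag{13}$$

There is a nonempty set $U$ of at most $4k^{1/4}$ nodes whose removal leaves components with at most $k^{3/4}$ visible nodes each. To find it, root a tree decomposition of width at most $3$. Repeatedly take a lowest bag whose subtree contains more than $k^{3/4}$ remaining visible nodes, add the bag to $U$, and set the subtree aside.

Let $\rho(a)$ be the distance from the word of $a$ to the nearest word of $U$. A Hamming ball of radius $n/10$ has at most $k^{0.47}$ elements. For large $k$, at least $k/2$ visible nodes therefore have $\rho>n/10$.

Fix $0<t<n/10$. In each component consider the nodes with $\rho>t$, and let $X$ be the visible ones among them. Every edge leaving this set of nodes ends at a node with $\rho\le t$. By the edge-isoperimetric inequality $\partial(X)\ge|X|(n-\log_2|X|)$ (Harper 1964), these edges have capacity at least

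$$g(X)\ge m\,\partial(X)\ge m|X|\,n/4.$$

Different components give disjoint sets of edges. The edges that cross the level $\rho=t$ thus have capacity at least $mkn/8$. Since $|\rho(a)-\rho(b)|\le\operatorname{dist}(a,b)$, integration over $t$ shows that the left side of (13) is at least $mkn^2/80$. Hence $K\ge n/160$.

In a ferromagnetic tree, hidden nodes with at most two neighbours can be decimated exactly. This leaves a ferromagnetic tree with fewer than $k$ hidden nodes, which proves the last claim. ■

Next we show that the hypotheses on signs and activations are needed. A *ferromagnetic Potts machine* has activations in $\{1,\dots,q\}$ and the Boltzmann factor $\exp\sum v_{ab}\mathbf 1[s_a=s_b]$ with $v_{ab}\ge0$. Its effective energy is measured from a constant pattern.

**Theorem 6.2 (negative weights and multivalued nodes).** *For every $k\ge3$ there are*

*(i) a bipolar machine with one hidden node and one negative weight, and*

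*(ii) for every $q\ge3$, a ferromagnetic Potts machine,*

*each with $k$ visible nodes and the following property. If a machine without hidden nodes, with arbitrary pair interactions, satisfies $f\le f'\le Kf$, then $K\ge k/8$.* □

*Proof.* Suppose $f$ vanishes on constant patterns and lies in $[\lambda,2\lambda]$ on all others, for some $\lambda>0$. Functions of this kind are a known obstacle to approximation by cuts (Devanur, Dughmi, Schwartz, Sharma, and Singh 2013). On patterns with two values, written $\pm1$, the energy $f'$ is a polynomial of degree at most two. Averaging it over permutations and the global sign change gives $c\,j(k-j)$, where $j$ is the number of entries $-1$. Then $c(k-1)\ge\lambda$ and $c\lfloor k^2/4\rfloor\le2K\lambda$, so $K\ge k/8$. It remains to produce such an $f$.

(i) Join each visible node other than $0$ to both the hidden node and the bias node with weight $1$. Give the hidden node the bias $2-k$. If $0\notin A$ and $|A|=j$, then $Z(A)=e^{k-2}(1+e^{2-4j})$. So $2\le f(A)\le4$ for $j\ge1$.

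(ii) Following Goldberg and Jerrum (2012), we use a first-order phase transition. Join $N$ hidden nodes to each other with weight $\beta/N$ and to every visible node with weight $a/N$. Let $\rho$ be the vector of relative frequencies of the $q$ values among the hidden nodes. The visible distribution is proportional to $\langle\exp(a\sum_i\rho_{s_i})\rangle$, with the expectation taken in the hidden network alone.

As $N\to\infty$, the vector $\rho$ concentrates on the maximisers of $\beta|\rho|^2/2-\sum_c\rho_c\log\rho_c$. By Stirling's formula, this remains true along any sequence $\beta_N\to\beta$. The maximisers are known (Ellis and Wang 1990). Below a critical value $\beta_c$, the only one is the uniform vector. Above $\beta_c$ there are $q$ of them, each with one entry $\rho_+\ge(q-1)/q$ and all other entries equal to some $\rho_-$. At $\beta_c$ both kinds are maximisers.

Given $\varepsilon\in(0,1)$, continuity in $\beta$ lets us choose $\beta_N\to\beta_c$ such that $\max_c\rho_c>1/2$ has probability $\varepsilon$ for all large $N$. The limiting visible distribution is proportional to

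$$(1-\varepsilon)e^{ak/q}+\frac\varepsilon q\,e^{ak\rho_+}\sum_{c=1}^qe^{-a(\rho_+-\rho_-)(k-k_c)},$$

where $k_c$ visible nodes have value $c$. Choose $\varepsilon$ so that the two prefactors agree. As $a\to\infty$, constant patterns become twice as probable as all others. Taking first $a$ and then $N$ large makes $f$ as close to $\log2$ on nonconstant patterns as we wish. ■

## 7 Discussion

We have determined, up to a constant, the energy factor that is lost when a ferromagnetic Boltzmann machine is replaced by a ferromagnetic Boltzmann tree. It is logarithmic in the number of visible nodes, however large the hidden network is. Theorem 6.2 shows that one inhibitory bias, or a third activation value, can produce interactions that are much further from pairwise ones.

Two questions remain open. The first is whether the tree can be found efficiently. Our proof minimises (5) over all hierarchies and assumes that the values of $f$ are available.

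The second concerns machines without hidden nodes, for which we do not know the optimal factor. By (4), the lower bound $\Omega(\sqrt{\log k}/\log\log k)$ for removing nonterminals from cut problems (Makarychev and Makarychev 2016) applies to ferromagnets as well. We do not know whether the effective energy of every ferromagnet equals the minimum cut function of some graph, even up to a constant factor. If it does, the optimal factors at zero and at positive temperature have the same order.
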